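# The Computational Complexity of Bounded Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert can describe a distribution over $\{0,1\}^n$ by a short program, and a proper scoring rule can pay her for it. The logarithmic rule is easy to evaluate on such a program, but its payments are unbounded. Azar and Micali showed that deterministic, bounded, strictly proper rules need exponentially many non-adaptive queries to the distribution. This leaves open whether a rule that reads the program can be efficient.

We answer this question for proper rules that pay in $[0,1]$ and impose an inverse-polynomial penalty for a large lie about the probability of a state. When distributions are given by circuits, evaluating *any* such rule to polynomially many bits is NP-hard under randomized reductions. We also construct a strictly proper rule of this kind that is computable with an NP oracle. Hence some such rule can be evaluated in bounded-error polynomial time if and only if NP = RP.

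Suppose in addition that the rule pays equally likely states equally, and that the penalty applies to every lie that is large in total variation. Then evaluation is #P-hard under randomized reductions, even on Bayesian networks of in-degree two with no hidden variables.

## 1 Introduction

**Motivating examples** A joint forecast of fifty elections has $2^{50}$ entries, and a forecast of the next page of a text has far more. Such forecasts are delivered as models: short descriptions from which the probability of any given outcome can be computed. Whoever buys a model can run it on inputs of his choice, and he can also inspect how it is built.

**Paying for a model** Let $\Omega=\{0,1\}^n$ be the set of states of the world. An expert who knows the true distribution sends a *report* $C$, which describes a distribution $X_C$. A decision maker then sees the realized state $\omega$ and pays her $S(C,\omega)$. The function $S$ is a *scoring rule*.

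The two classical rules have opposite defects. The logarithmic rule $\log X_C(\omega)$ needs one run of the model, but it can fine the expert without limit. The quadratic rule [5] is bounded, but it involves a sum over all of $\Omega$.

Azar and Micali [1] proved that this conflict is inherent for rules that only query $X_C$, at positions determined by $\omega$. If such a rule is deterministic, bounded and strictly proper, it makes at least $|\Omega|/4$ queries. A decision maker who holds the report is not so restricted. We ask whether *any* efficient algorithm can serve as a bounded proper scoring rule.

### 1.1 Two Kinds of Reports

**Circuits** The general algorithmic report is a Boolean circuit that maps each $\omega$ to the nonnegative rational number $X_C(\omega)$. We take it as a promise that these numbers sum to one, so none of our hardness comes from checking normalization.

**Bayesian networks** A more transparent report is a Bayesian network with rational tables, whose nodes are exactly the $n$ bits of $\omega$. One can both evaluate and sample such a distribution in polynomial time.

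### 1.2 What We Ask of a Scoring Rule

We describe the requirements here and define them formally in Section 3.

**Bounded payments** The expert never pays, and the decision maker has a finite budget. We use this budget as the unit of money, so all payments lie in $[0,1]$.

**Truthfulness** The rule is *proper*: an honest report maximizes the expected payment. Our hardness theorems also allow a sufficiently small profit from lying.

**A noticeable gap** Misreporting the probability of some state by $1/4$ should cost the expert at least $\gamma$ in expectation. We call $\gamma$ the *gap*, after the reward gap of rational proofs [9]. It is *noticeable* if $\gamma\ge 1/\mathrm{poly}(n)$. In other words, a polynomial budget suffices to make a large lie cost one dollar. A *total-variation gap* imposes the penalty on every report at total variation distance at least $1/16$ from the truth.

**Computational efficiency** The payment can be computed to $t$ bits in time polynomial in $|C|$ and $t$.

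### 1.3 Our Results

Our first theorem shows that, for circuits, the four requirements are incompatible unless NP = RP. Every bounded proper rule with a noticeable gap is NP-hard to evaluate, under randomized reductions. The rule need not be continuous or symmetric, and it may pay differently for two circuits that describe the same distribution.

Our second theorem concerns Bayesian networks. Call a rule *symmetric* if states that a report deems equally likely yield equal payments. The logarithmic, quadratic and spherical rules are all symmetric. We show that every bounded, symmetric, proper rule with a noticeable total-variation gap is #P-hard to evaluate, under zero-error randomized reductions. This holds for networks of in-degree two.

Our third theorem shows that NP is the right class in the first one. We construct a bounded, strictly proper rule with gap $\Omega(1/n^2)$ whose payments can be computed exactly with an NP oracle. Together with the first theorem, this gives an equivalence:

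> A bounded proper scoring rule for circuits, with a noticeable gap, that can be evaluated in bounded-error polynomial time exists if and only if NP = RP.

The hardness concerns accurate payments. The first reduction uses $O(1/\gamma)$ bits of each payment, and the second uses $O(n+1/\gamma)$ bits. Section 5 shows that efficient rules do exist if one tolerates a larger profit from lying, an exponentially small gap, or random payments. In each case our first theorem also limits how good these rules can be.

## 2 Prior Work

### 2.1 Locality and Queries

On three or more states, a strictly proper rule that depends only on the probability of the realized state must be logarithmic [12, 13, 3]. See [8] for a survey. Dawid, Lauritzen and Parry [7] characterize differentiable proper rules that may also consult the neighbors of that state in a graph. Azar and Micali [1] obtain their lower bound by finding three states, none of which is queried when another is realized.

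We take from [1] the idea of studying distributions on three states. Their argument uses a fixed query graph and arbitrarily small probabilities. A polynomial-time reduction has access to neither. Our substitute is a version of the characterization of the logarithm that uses only polynomially many distributions, each with a short description (Lemma 1).

### 2.2 Scoring on Large Spaces

Chen, Fortnow, Lambert, Pennock and Wortman [6] show that pricing the logarithmic market scoring rule is #P-hard for several betting languages. Their result is about one rule, and the difficulty is to compute a normalizing constant. Our reports are already normalized, so the logarithmic rule is easy, and our theorems cover whole classes of rules.

Shao, Meng, Liu and Zhou [14] train language models with bounded rules by scoring one token at a time. This needs conditional probabilities in a fixed order. We return to it in Section 5.

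### 2.3 Looking Inside a Circuit

Whether the code of a circuit helps in deciding properties of its function is the subject of analogues of Rice's theorem [4, 2]. The closest work to our first reduction is by Impagliazzo, Kabanets, Kolokolova, McKenzie and Romani [10]. They obtain nontrivial satisfiability algorithms from efficiently decidable properties that are highly sensitive at some function with small circuits.

We use the same general idea of hiding a local change behind a satisfying assignment. What we must supply is a proof that the incentive constraints force a detectable change, and a way to handle payments that depend on the code itself.

## 3 A Hardness Theorem for Circuits

We begin with the formal definitions.

**Definition 1.** *A scoring rule assigns a real payment $S(C,\omega)\in[0,1]$ to each report $C$ and state $\omega$. The* loss *from reporting $C'$ when $C$ is truthful is*
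$$L(C,C')=\sum_{\omega}X_C(\omega)\,\big(S(C,\omega)-S(C',\omega)\big).$$

1. *$S$ is* $\eta$-proper *if $L(C,C')\ge-\eta$ for all $C,C'$. It is* proper *if this holds with $\eta=0$, and* strictly proper *if moreover $L(C,C')>0$ whenever $X_C\ne X_{C'}$.*
2. *$S$ has* gap $\gamma$ *if $L(C,C')\ge\gamma$ whenever $\|X_C-X_{C'}\|_\infty\ge1/4$.*
3. *$S$ has* total-variation gap $\gamma$ *if $L(C,C')\ge\gamma$ whenever $\mathrm{TV}(X_C,X_{C'})=\frac12\|X_C-X_{C'}\|_1\ge1/16$.*

*To* evaluate $S$ to $t$ bits *is to return a rational number in $[0,1]$ within $2^{-t}$ of $S(C,\omega)$. On a circuit that is not a valid report, an evaluator may return anything.*

Throughout, $1/\gamma$ is a positive integer that is given to our algorithms.

**Theorem 1.** *Let $S$ be a scoring rule for circuits on $\{0,1\}^n$ that has gap $\gamma$ and is $2^{-75/\gamma}$-proper. There is a randomized algorithm that, given a satisfiable circuit $\varphi$ with $n-2$ inputs, finds a satisfying assignment with probability at least $2/3$. It runs in time $\mathrm{poly}(|\varphi|,1/\gamma)$, and it uses $S$ only through evaluations to $O(1/\gamma)$ bits.*

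The proof rests on two lemmas about distributions on three points. We will use both again in Section 4.

### 3.1 Facts about Three-Point Distributions

Let $\Delta$ be the set of rational probability vectors in $\mathbb R^3$. Put
$$J=3/\gamma+2,\qquad \delta=2^{-2J-2},\qquad \rho=2^{-9J},\qquad \kappa=2^{-15J}.$$
Note that $5\le J\le 5/\gamma$. Define the *test set* $T$ by
$$V=\{2^{-j},\ \tfrac14+2^{-j}\ :\ 2\le j\le J\},\qquad T=\{(x,y,1-x-y)\ :\ x,y\in V,\ x+y\le\tfrac34\}.$$
It has at most $4J^2$ elements. Among them are $v^+=(\frac12,\frac14,\frac14)$ and $v^-=(\frac14,\frac12,\frac14)$.

The first lemma says that a bounded rule with a gap already fails to be local on $T$.

**Lemma 1.** *Let $s:T\to[0,1]^3$ satisfy $v\cdot(s(v)-s(v'))\ge-2\delta$ for all $v,v'\in T$, and $v\cdot(s(v)-s(v'))\ge\gamma-2\delta$ when $\{v,v'\}=\{v^+,v^-\}$. Then there are $v,v'\in T$ and a coordinate $i$ such that*
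$$v_i=v'_i\qquad\text{and}\qquad |s_i(v)-s_i(v')|>\delta .$$

*Proof.* Suppose not. For each coordinate $i$ and each value $x$ that it takes on $T$, choose one $v\in T$ with $v_i=x$ and set $h_i(x)=s_i(v)$. Then $|s_i(v)-h_i(v_i)|\le\delta$ for all $v\in T$. So the hypotheses hold for the map $v\mapsto(h_1(v_1),h_2(v_2),h_3(v_3))$, with $2\delta$ replaced by $\theta=4\delta=2^{-2J}$. Since $2^{3-J}\le\gamma$, we have $\theta\le\gamma2^{-J-3}$.

Whenever $(x+\tau,y,z)$ and $(x,y+\tau,z)$ both lie in $T$, we get
$$(x+\tau)\,[h_1(x+\tau)-h_1(x)]\ \ge\ y\,[h_2(y+\tau)-h_2(y)]-\theta. \tag{1}$$
The set $T$ is invariant under exchanging the first two coordinates, so (1) also holds with $h_1$ and $h_2$ exchanged. For $2\le j\le J$, define the slope
$$u_j=2^j\min_{i\in\{1,2\}}\big[h_i(\tfrac14+2^{-j})-h_i(\tfrac14)\big].$$

*The first slope is large.* Let $A$ and $B$ be the increments of $h_1$ and $h_2$ from $\frac14$ to $\frac12$. The hypothesis on $v^+$ and $v^-$ gives $A/2-B/4\ge\gamma-\theta$ and $B/2-A/4\ge\gamma-\theta$. Hence $A,B\ge4(\gamma-\theta)$, and $u_2\ge16(\gamma-\theta)\ge15\gamma$.

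*All slopes are large.* Let $3\le j\le J$ and $\tau=2^{-j}$, and suppose that $u_{j-1}\ge0$. From $\frac14$ to $\frac14+2\tau$, the function $h_2$ grows by at least $2\tau u_{j-1}$. So $h_2(y+\tau)-h_2(y)\ge\tau u_{j-1}$ for some $y\in\{\frac14,\frac14+\tau\}$. Applying (1) with this $y$ and with $x=\frac14$ gives
$$(\tfrac14+\tau)\,[h_1(\tfrac14+\tau)-h_1(\tfrac14)]\ \ge\ \tfrac14\tau u_{j-1}-\theta .$$
The same bound holds for $h_2$, and therefore
$$u_j\ \ge\ \frac{u_{j-1}}{1+2^{2-j}}-2^{j+2}\theta .$$
We have $\prod_{j\ge3}(1+2^{2-j})<3$ and $\sum_{j=3}^J2^{j+2}\theta\le\gamma$. By induction, $u_j\ge 15\gamma/3-\gamma=4\gamma$ for every $j\le J$.

*The payments leave $[0,1]$.* For $3\le j\le J$, apply (1) with $x=\tau=2^{-j}$ and $y=\frac14$. This gives $2\tau[h_1(2\tau)-h_1(\tau)]\ge\gamma\tau-\theta$, so $h_1(2\tau)-h_1(\tau)\ge7\gamma/16$. Summing over the $3/\gamma$ values of $j$ yields $h_1(\frac14)-h_1(2^{-J})\ge21/16$. This is impossible, because $h_1$ takes values in $[0,1]$. ∎

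A proper rule may give different payment vectors to two descriptions of one distribution. The second lemma shows that a small random shift of the test set removes nearly all of this freedom. It is a quantitative form of the fact that convex functions are differentiable almost everywhere.

Let $e=(1,0,-1)$ and $e'=(0,1,-1)$. A *random offset* is $\xi=\rho(ae+a'e')$, where $a$ and $a'$ are independent and uniform in $\{1,\dots,2^{6J}\}$. We always have $\|\xi\|_1\le4\cdot2^{-3J}\le\delta$. Write
$$N(w)=\{w,\ w\pm\rho e,\ w\pm\rho e'\}.$$
Then $N(v+\xi)\subset\Delta$ for every $v\in T$.

**Definition 2.** *Let $E:\Delta\to[0,1]^3$. A vector $s\in[0,1]^3$* fits $E$ at $w$ *if, for all $w'\in N(w)$,*
$$w\cdot(s-E(w'))\ge-\kappa\qquad\text{and}\qquad w'\cdot(E(w')-s)\ge-\kappa .$$
*An offset $\xi$ is* good for $E$ *if, for all $v\in T$, every $s$ that fits $E$ at $v+\xi$ satisfies $\|s-E(v+\xi)\|_\infty\le\delta/8$.*

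**Lemma 2.** *Suppose that $(w-w')\cdot(E(w)-E(w'))\ge-2\kappa$ for all $w,w'\in\Delta$. Then a random offset is good for $E$ with probability at least $3/4$.*

*Proof.* Let $s$ fit $E$ at $w$. Adding the two inequalities of Definition 2 for $w'=w\pm\rho e$ gives
$$e\cdot E(w-\rho e)-2\kappa/\rho\ \le\ e\cdot s\ \le\ e\cdot E(w+\rho e)+2\kappa/\rho .$$
By the hypothesis, $e\cdot E(w)$ always lies in the same interval. So the length of the interval,
$$W_e(w)=e\cdot E(w+\rho e)-e\cdot E(w-\rho e)+4\kappa/\rho,$$
is nonnegative, and $|e\cdot(s-E(w))|\le W_e(w)$. The same holds for $e'$. Thus any two coordinates of $s-E(w)$ differ by at most $W_e(w)+W_{e'}(w)$. Taking $w'=w$ in Definition 2 shows that a weighted average of these coordinates has absolute value at most $\kappa$. Hence
$$\|s-E(w)\|_\infty\le W_e(w)+W_{e'}(w)+\kappa. \tag{2}$$

Now let $w=v+\xi$. With $a'$ fixed, the sum over $a$ of $e\cdot E(w+\rho e)-e\cdot E(w-\rho e)$ telescopes. It is at most $4$, because $|e\cdot E|\le1$. So $W_e(w)$ has expectation at most $4\cdot2^{-6J}+4\kappa/\rho=8\cdot2^{-6J}$, and so does $W_{e'}(w)$. The right side of (2) therefore has expectation at most $17\cdot2^{-6J}$.

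By Markov's inequality and a union bound, it exceeds $\delta/8$ for some $v\in T$ with probability at most
$$4J^2\cdot17\cdot2^{-6J}\cdot2^{2J+5}=2176\,J^2\,2^{-4J}<\tfrac14. \qquad∎$$

Finally, we recall the isolation lemma.

**Lemma 3** (Valiant and Vazirani [16])**.** *There is a randomized polynomial-time algorithm that maps a circuit $\varphi$ on $m$ inputs to a circuit $\psi$ on the same inputs, with the following properties. Every solution of $\psi$ satisfies $\varphi$. If $\varphi$ is satisfiable, then $\psi$ has exactly one solution with probability $\Omega(1/m)$.*

### 3.2 Proof of Theorem 1

Let $m=n-2$. Write $(j,y)$ for the state whose first two bits encode $j\in\{1,2,3\}$ and whose remaining bits are $y\in\{0,1\}^m$.

Fix $\mathbf y=(y_1,y_2,y_3)$. For each $w\in\Delta$, fix a circuit that gives probability $w_j$ to the state $(j,y_j)$. Let $E_{\mathbf y}(w)$ be the vector of its payments at these three states. The rule is $\kappa$-proper, since $2^{-75/\gamma}\le\kappa$. This has three consequences.

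- Adding the losses between two of the fixed circuits, in both directions, shows that $E_{\mathbf y}$ satisfies the hypothesis of Lemma 2.
- For $v\in T$, *every* circuit that describes the distribution $v+\xi$ on these three states has a payment vector that fits $E_{\mathbf y}$ at $v+\xi$.
- The map $s(v)=E_{\mathbf y}(v+\xi)$ satisfies the hypotheses of Lemma 1. Indeed, $v\cdot(s(v)-s(v'))$ is within $\|\xi\|_1\le\delta$ of a loss, $\kappa\le\delta$, and $\|v^+-v^-\|_\infty=1/4$.

Call a triple $(i,v,v')$ a *witness* for $(\mathbf y,\xi)$ if it satisfies the conclusion of Lemma 1 for this map $s$. A witness always exists.

Suppose now that $\psi$ has a unique solution $x^*$. We will build reports with one known state and two states hidden behind $x^*$. The payment at the known state will reveal a bit of $x^*$.

**Search procedure**

1. Choose a random offset $\xi$ and uniform strings $r_1,r_2,r_3\in\{0,1\}^m$. Choose $(i,v,v')$ uniformly among the triples with $v,v'\in T$ and $v_i=v'_i$.
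2. For a predicate $\beta:\{0,1\}^m\to\{0,1\}$, define the circuit $C_\beta$ as follows.
   - On $(i,r_i)$ it outputs $v_i+\xi_i$.
   - On $(j,y)$ with $j\ne i$, it computes $x=y\oplus r_j$. If $\psi(x)=1$, it outputs $v_j+\xi_j$ when $\beta(x)=0$, and $v'_j+\xi_j$ when $\beta(x)=1$.
   - In all other cases it outputs $0$.
3. Evaluate $S(C_\beta,(i,r_i))$ to within $\delta/8$ for the constant predicates $0$ and $1$, obtaining $a_0$ and $a_1$. Do the same for each predicate $\beta(x)=x_k$, obtaining $b_1,\dots,b_m$.
4. Output the string whose $k$-th bit is $0$ if $b_k$ is closer to $a_0$ than to $a_1$, and $1$ otherwise.

Put $y_i=r_i$, and $y_j=r_j\oplus x^*$ for $j\ne i$. Each $C_\beta$ is a valid report supported on the three states $(j,y_j)$. Its probabilities are $v+\xi$ if $\beta(x^*)=0$, and $v'+\xi$ otherwise.

For every value of $(\xi,i,v,v')$, the triple $\mathbf y$ is uniformly distributed. Hence $\mathbf y$, $\xi$ and $(i,v,v')$ are independent. With probability at least $\frac34\cdot\frac1{3|T|^2}$, the offset is good for $E_{\mathbf y}$ and $(i,v,v')$ is a witness for $(\mathbf y,\xi)$.

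Assume that this event occurs. The answer obtained for $\beta$ is then within $\delta/4$ of $s_i(v)$ if $\beta(x^*)=0$, and within $\delta/4$ of $s_i(v')$ otherwise. These two numbers differ by more than $\delta$. So $b_k$ is within $\delta/2$ of $a_{x^*_k}$ and more than $\delta/2$ away from $a_{1-x^*_k}$. The procedure therefore outputs $x^*$.

For a general $\varphi$, we repeat Lemma 3 and the procedure $O(mJ^4)$ times and test every output against $\varphi$. When $\psi$ does not have a unique solution the answers may be meaningless, but the final test makes this harmless. All numbers involved have $O(J)$ bits. ∎

### 3.3 Consequences

We use the randomized forms of two standard hypotheses [11]. The exponential time hypothesis (ETH) says that, for some $\varepsilon>0$, 3-SAT on $m$ variables has no randomized algorithm with running time $O(2^{\varepsilon m})$. The strong version (SETH) implies that, for every $\varepsilon>0$, CNF-SAT has no randomized algorithm with running time $2^{(1-\varepsilon)m}\mathrm{poly}(|\varphi|)$.

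A *stochastic* rule makes a random payment in $[0,1]$. Its properness and gap are those of its expectation.

**Corollary 1.** *Consider proper scoring rules for circuits, defined for every $n$.*

1. *If a rule with a noticeable gap can be evaluated in bounded-error polynomial time, then NP = RP.*
2. *Under randomized SETH, no rule with a noticeable gap can be evaluated in time $|\Omega|^{1-\varepsilon}\mathrm{poly}(|C|,t)$ for a constant $\varepsilon>0$.*
3. *Under randomized ETH, no rule with gap $2^{-o(n)}$ can be evaluated in polynomial time.*
4. *Under randomized ETH, no polynomial-time stochastic rule has a gap $\gamma(n)$ with $n\gamma(n)\to\infty$.*

*Proof.* Items 1 and 2 follow directly from Theorem 1. For item 3, apply the theorem with $1/\gamma=\lceil2^{\varepsilon n}\rceil$, where $\varepsilon>0$ is arbitrarily small. For item 4, apply it with $1/\gamma=\lceil\varepsilon n\rceil$, and estimate each expected payment by averaging $2^{O(\varepsilon n)}$ runs of the rule. In both cases we solve 3-SAT in time $2^{O(\varepsilon n)}\mathrm{poly}(n)$. ∎

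**A remark on adaptive queries** The search procedure uses $\psi$ only as a black box, and black-box search needs $\Omega(2^m)$ queries. So a rule as in Theorem 1 needs $|\Omega|/\mathrm{poly}(n,1/\gamma)$ queries to the distribution, even if they are chosen adaptively. This requires no complexity assumption.

## 4 A Hardness Theorem for Bayesian Networks

The reduction above hides a state of large probability. A Bayesian network cannot do this, because sampling would expose the state. We hide a *count* instead, and show that the payments give it away.

**Definition 3.** *A rule is* symmetric *if $X_C(\omega)=X_C(\omega')$ implies $S(C,\omega)=S(C,\omega')$.*

In the next theorem, the rule needs to be defined only on networks of in-degree at most two.

**Theorem 2.** *Let $S$ be a symmetric scoring rule for Bayesian networks of in-degree at most two on $n$ binary variables. Suppose that $S$ has total-variation gap $\gamma$ and is $2^{-2n-180/\gamma}$-proper. There is a zero-error randomized algorithm that counts the satisfying assignments of any fan-in-two circuit with at most $n-8$ inputs and gates in total. It runs in expected time $\mathrm{poly}(n,1/\gamma)$, and it uses $S$ only through evaluations to $O(n+1/\gamma)$ bits.*

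Counting satisfying assignments is #P-complete [15]. So evaluating $S$ is #P-hard under randomized reductions whenever $\gamma$ is noticeable.

We keep the notation of Section 3.1 and put
$$\eta=2^{-2n-180/\gamma},\qquad \sigma=\kappa/16,\qquad \lambda=2^{-n-7}\sigma .$$
Since $J\le5/\gamma$, we have $\eta\le\lambda^2/64\le\sigma$.

### 4.1 Networks with Two Groups of States

Let $\varphi$ be the given circuit, with $m$ inputs and $\#\varphi$ solutions. Using two more inputs and four more gates, build a circuit $\chi$ with $\chi(z,1,a)=\varphi(z)$ and $\chi(z,0,a)=a$. It accepts a fraction
$$f=\tfrac14+\#\varphi/2^{m+1}\ \in\ [\tfrac14,\tfrac34]$$
of its inputs. We know an input that it accepts and an input that it rejects. Our task is to find $f$, which is a multiple of $2^{-n}$.

For $p,q\in\Delta$, define the network $B(p,q)$ as follows.

- The inputs of $\chi$ are independent uniform bits.
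- Each gate of $\chi$ is a node that is a deterministic function of its parents.
- Two more nodes encode a *label* $i\in\{1,2,3\}$. The label has distribution $p$ if the output gate is $1$, and $q$ otherwise. The first of these nodes depends on the output gate. The second depends on the output gate and on the first.
- Any remaining nodes are constantly $0$.

Every node has at most two parents.

All states that consist of an accepted input, its gate values and the label $i$ have the same probability. By symmetry they receive a common payment $s_i(p,q)$. Likewise, the states with a rejected input and the label $i$ receive a common payment $s'_i(p,q)$. We can evaluate all six numbers at the two known inputs. Symmetry also gives
$$s_i(p,q)=s'_i(p,q)\qquad\text{whenever }p_i=q_i. \tag{3}$$
The loss from reporting $B(\bar p,\bar q)$ when $B(p,q)$ is truthful equals
$$f\;p\cdot\big(s(p,q)-s(\bar p,\bar q)\big)+(1-f)\;q\cdot\big(s'(p,q)-s'(\bar p,\bar q)\big). \tag{4}$$

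Let $U(p,q)=p\cdot s(p,q)$ and $U'(p,q)=q\cdot s'(p,q)$ be the average payments in the two groups. A *spillover* is a change in one group's label distribution that moves the other group's average payment by more than $\sigma$. That is,
$$|U'(p,q)-U'(\bar p,q)|>\sigma\qquad\text{or}\qquad |U(p,q)-U(p,\bar q)|>\sigma .$$
The logarithmic rule has no spillovers. We show that our rule has one, and that it is easy to find.

**Lemma 4.** *Let $\xi$ be a random offset, and let $P=\{v^+\}\cup\bigcup_{v\in T}N(v+\xi)$. With probability at least $1/2$, there is a spillover whose three vectors lie in $P$.*

*Proof.* Define $E(w)=s(w,v^+)$ and $E'(w)=s'(v^+,w)$. Adding the losses (4) between $B(w,v^+)$ and $B(w',v^+)$ in both directions gives
$$f\,(w-w')\cdot(E(w)-E(w'))\ge-2\eta .$$
Since $f\ge\frac14$, Lemma 2 applies to $E$. In the same way it applies to $E'$. So with probability at least $1/2$ the offset is good for both. Fix such an offset, and suppose that $P$ contains no spillover.

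Let $p,\bar p,q\in P$. When $\bar q=q$, the second term of (4) is at most $\sigma$. Therefore
$$f\;p\cdot\big(s(p,q)-s(\bar p,q)\big)\ \ge\ L\big(B(p,q),B(\bar p,q)\big)-\sigma, \tag{5}$$
and in particular $p\cdot(s(p,q)-s(\bar p,q))\ge-8\sigma$. For all $p,\bar p,q,\bar q\in P$ we then have
$$p\cdot s(p,q)\ \ge\ p\cdot s(p,\bar q)-\sigma\ \ge\ p\cdot s(\bar p,\bar q)-9\sigma .$$
Since $9\sigma\le\kappa$, the vector $s(v+\xi,q)$ fits $E$ at $v+\xi$ for all $v\in T$ and $q\in P$. It is therefore within $\delta/8$ of $E(v+\xi)$ in every coordinate. By the same argument, $s'(p,v+\xi)$ is within $\delta/8$ of $E'(v+\xi)$ for all $p\in P$.

Take $v,v'\in T$ with $v_i=v'_i$, and write $w=v+\xi$ and $w'=v'+\xi$. Equation (3) for $B(w,w')$ gives $|E_i(w)-E'_i(w')|\le\delta/4$. Equation (3) for $B(w',w')$ gives $|E_i(w')-E'_i(w')|\le\delta/4$. Hence $|E_i(w)-E_i(w')|\le\delta/2$. So the map $v\mapsto E(v+\xi)$ violates the conclusion of Lemma 1.

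However, this map satisfies the hypotheses of Lemma 1. Write $w=v+\xi$ and $w'=v'+\xi$ for arbitrary $v,v'\in T$. By (5), $w\cdot(E(w)-E(w'))\ge-8\sigma$. If $\{v,v'\}=\{v^+,v^-\}$, then $B(w,v^+)$ and $B(w',v^+)$ are at total variation distance $f/4\ge1/16$, and (5) gives $w\cdot(E(w)-E(w'))\ge\gamma-\sigma$. Replacing the weights $w$ by $v$ costs at most $\|\xi\|_1\le\delta$, and $8\sigma\le\delta$. This is a contradiction. ∎

### 4.2 Proof of Theorem 2

The idea is the following. Under a proper rule, a very small lie has almost no effect on the expected payment. So the changes in the two groups, weighted by $f$ and $1-f$, almost cancel. When there is a spillover, this is a nontrivial linear equation for $f$.

We evaluate every payment to within $\eta$, and we reuse the answer whenever a network recurs. From now on $s,s',U,U'$ refer to these answers. Expression (4), computed from them, is always at least $-3\eta$.

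Choose a random offset and evaluate the payments of $B(p,q)$ for all $p,q\in P$. Repeat until one of the differences in the definition of a spillover is seen to exceed $\sigma/2$. By Lemma 4, the expected number of rounds is at most two. Exchanging the two groups if necessary, which replaces $f$ by $1-f$, we have found $p,\bar p,q$ with
$$|U'(\bar p,q)-U'(p,q)|>\sigma/2 .$$

For rational $t\in[0,1]$, let $p_t=p+t(\bar p-p)$ and $g(t)=(\bar p-p)\cdot s(p_t,q)$. Note that $|g(t)|\le1$. Let $\epsilon\in\{-1,1\}$ be the sign of $U'(\bar p,q)-U'(p,q)$, and put
$$H(t)=\epsilon\,U'(p_t,q)-\tfrac{\sigma}{6}\,\big(g(t)+t\big).$$
Then $H(1)\ge H(0)$. If $H$ does not decrease between the endpoints of an interval, the same is true of one of its halves. So $\log_2(1/\lambda)$ steps of bisection find a point $t$ with $H(t+\lambda)\ge H(t)$. Define
$$F=U'(p_{t+\lambda},q)-U'(p_t,q),\qquad G=g(t+\lambda)-g(t),\qquad A=p_t\cdot\big(s(p_{t+\lambda},q)-s(p_t,q)\big).$$
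The choice of $t$ gives
$$|F|\ \ge\ \tfrac{\sigma}{6}\,(G+\lambda). \tag{6}$$

Now apply (4) between $B(p_t,q)$ and $B(p_{t+\lambda},q)$ in both directions:
$$fA+(1-f)F\le3\eta,\qquad f(A+\lambda G)+(1-f)F\ge-3\eta. \tag{7}$$
Subtracting gives $G\ge-24\eta/\lambda\ge-\lambda/2$. It follows that $G+\lambda\ge\max(\lambda/2,|G|)$, and so $F\neq0$ by (6). From (7), and then (6),
$$|fA+(1-f)F|\ \le\ 3\eta+\lambda|G|\ \le\ 2\lambda(G+\lambda)\ \le\ \frac{12\lambda}{\sigma}\,|F| .$$
Dividing by $f|F|$, we obtain
$$\Big|\frac1f-\Big(1-\frac AF\Big)\Big|\ \le\ \frac{48\lambda}{\sigma}\ <\ 2^{-n-1}.$$
The algorithm knows $A$ and $F$, and distinct possible values of $1/f$ differ by more than $2^{-n}$. So it recovers $f$, and hence $\#\varphi$, exactly. ∎

## 5 Ways Around the Hardness Theorems

We now consider four relaxations that admit efficient rules. The constructions use familiar devices, namely smoothing and sequential scoring (compare [1, 14]). We include them to show what the hypotheses of our theorems are needed for.

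For an integer $b\ge n$, let $\ell_b(x)=\log_2(1+2^bx)/(b+1)$, and define
$$\Lambda_b(X,\omega)=\tfrac12\,\ell_b(X(\omega))+2^{-b-1}\sum_{\alpha\in\Omega}\ell_b(X(\alpha)).$$
This rule is symmetric and pays in $[0,1]$. Put $Z=1+2^{n-b}\le2$, and write $\tilde X=(X+2^{-b})/Z$. When the true distribution is $D$, the loss from reporting $X$ is
$$\frac{Z}{2(b+1)}\sum_\alpha\tilde D(\alpha)\log_2\frac{\tilde D(\alpha)}{\tilde X(\alpha)}\ \ge\ \frac{\mathrm{TV}(D,X)^2}{2(b+1)},$$
by Pinsker's inequality. So $\Lambda_b$ is strictly proper, with total-variation gap $\Omega(1/b)$. The rule $\Lambda_n$ can be evaluated with a #P oracle, so #P is the right class in Theorem 2.

**Tolerating a small profit from lying** Take $b\ge2n+40$ and drop the sum from $\Lambda_b$. This changes every loss by at most $2^{-b/2}$. The result is a polynomial-time symmetric rule with total-variation gap $\gamma=\Theta(1/b)$ that is $2^{-\Omega(1/\gamma)}$-proper. Thus, once $1/\gamma$ exceeds a large multiple of $n$, the exponents $75/\gamma$ and $2n+180/\gamma$ in Theorems 1 and 2 are right up to constant factors.

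**Accepting an exponentially small gap** Take $b=2^{n+1}$. Then $\Lambda_b$ itself can be evaluated to $t$ bits in polynomial time. If $t\ge2^n$, there is time to compute the whole sum. If $t<2^n$, the sum contributes at most $2^{-t-1}$ and can be ignored. The first term is also easy. For $x>0$ we have $\ell_b(x)=(b+\log_2(x+2^{-b}))/(b+1)$, where $2^{-b}$ is either negligible or short enough to write down.

So some lower bound on the gap is necessary in Theorem 1. This rule has gap $2^{-O(n)}$, and by Corollary 1 the exponent cannot be reduced to $o(n)$ under randomized ETH.

**Paying at random** Azar and Micali [1] estimate the sum in the quadratic rule from one uniformly random state. Their rule is efficient, but its gap is of order $2^{-n}$. The same device applied to $\Lambda_n$ pays $\frac12\ell_n(X(\omega))+\frac12\ell_n(X(\alpha))$ for a uniform $\alpha$. This rule makes two queries and has gap $\Omega(1/n)$. By Corollary 1, under randomized ETH no polynomial-time stochastic rule achieves a gap of larger order, even if it reads the circuit.

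**Giving up symmetry** Suppose that all networks must list their variables in one agreed topological order. Let $X_j(\omega)$ be the reported probability that bit $j$ equals $1$, given the values of its parents in $\omega$. As in [14], we can score one bit at a time and pay
$$\frac1n\sum_{j=1}^n\big(1-(\omega_j-X_j(\omega))^2\big).$$
The loss is $\frac1n\sum_j\mathbb E_D(D_j-X_j)^2$. Coupling the two distributions bit by bit gives $\mathrm{TV}(D,X)\le\sum_j\mathbb E_D|D_j-X_j|$. So the loss is at least $\mathrm{TV}(D,X)^2/n^2$.

The networks of Section 4 can all be written in one order. For that class of reports, therefore, symmetry cannot be removed from Theorem 2.

## 6 A Knockout Scoring Rule

The quadratic rule and $\Lambda_n$ both contain a sum over $\Omega$. One might suspect that every bounded proper rule with a noticeable gap needs such a sum. We show that maxima suffice.

**Theorem 3.** *There is a strictly proper scoring rule for circuits, with rational payments in $[0,1]$, such that*
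$$L(C,C')\ \ge\ \frac{\|X_C-X_{C'}\|_\infty^2}{(n+2)(16n+1)} .$$
*Its payments can be computed exactly in deterministic polynomial time with an NP oracle.*

*Proof.* We arrange the states in a knockout tournament, in which the state with the larger reported probability wins each match. For a string $u$ of length at most $n$, let $M_X(u)$ be the largest probability of a state with prefix $u$. Let $c_X(u)$ be the lexicographically first state with prefix $u$ that attains it. We write $M_X$ and $c_X$ when $u$ is empty. For $|u|<n$, put
$$p_X(u)=\frac{M_X(u0)}{M_X(u0)+M_X(u1)},$$
with $p_X(u)=\frac12$ if the denominator is zero. Each match is scored by the binary quadratic rule, $Q_0(p)=1-(1-p)^2$ and $Q_1(p)=1-p^2$.

**Knockout Scoring Rule $\mathcal K$**

On inputs a distribution $X$ and a state $\omega$:

1. Start with the amount $1-M_X^2$, and add $2M_X$ if $\omega=c_X$.
2. For each nonempty prefix $ui$ of $\omega$, where $i$ is its last bit, add $Q_i(p_X(u))$ if $\omega=c_X(ui)$.
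3. Pay the total divided by $n+2$.

Step 1 contributes an amount in $[0,2]$ and step 2 an amount in $[0,n]$, so the payment lies in $[0,1]$. It depends on $O(n)$ of the quantities $M_X(u)$ and $c_X(u)$. Each of these can be found by binary search with an NP oracle.

Let $D$ be the true distribution, and let $L_0$ be the loss from reporting $X$, before the division in step 3. The expected contribution of step 1 is
$$1-M_X^2+2M_XD(c_X)\ \le\ 1+M_D^2-(M_D-M_X)^2,$$
while an honest report earns $1+M_D^2$.

Next consider the match at $u$. Since $Q_0$ and $Q_1$ are nonnegative, its expected contribution is
$$\begin{aligned}\sum_{i}D(c_X(ui))\,Q_i(p_X(u))\ &\le\ \sum_i M_D(ui)\,Q_i(p_X(u))\\ &=\ \sum_iM_D(ui)\,Q_i(p_D(u))-\big(M_D(u0)+M_D(u1)\big)\big(p_D(u)-p_X(u)\big)^2 .\end{aligned}$$
The sum in the last line is what an honest report earns from this match. Hence
$$L_0\ \ge\ (M_D-M_X)^2+\sum_{|u|<n}M_D(u)\,\big(p_D(u)-p_X(u)\big)^2. \tag{8}$$

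It remains to recover individual probabilities from the matches. Let $r(p)=p/(1-p)$ for $p\le\frac12$, and $r(p)=1$ otherwise. This function takes values in $[0,1]$ and is $4$-Lipschitz. For every distribution $X$,
$$M_X(u0)=M_X(u)\,r(p_X(u)),\qquad M_X(u1)=M_X(u)\,r(1-p_X(u)).$$
Consequently,
$$|M_D(ui)-M_X(ui)|\ \le\ |M_D(u)-M_X(u)|+4M_D(u)\,|p_D(u)-p_X(u)| .$$
Apply this along the $n$ proper prefixes $u$ of a state $\omega$. By the Cauchy–Schwarz inequality, the bound $M_D(u)^2\le M_D(u)$, and (8),
$$|D(\omega)-X(\omega)|\ \le\ |M_D-M_X|+4\sum_{u}M_D(u)\,|p_D(u)-p_X(u)|\ \le\ \sqrt{(16n+1)\,L_0}.$$
This proves the stated bound, which implies strict properness. ∎

**Corollary 2.** *There is a proper scoring rule for circuits, with payments in $[0,1]$ and a noticeable gap, that can be evaluated in bounded-error polynomial time if and only if NP = RP. The same holds with "strictly proper" in place of "proper".*

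*Proof.* One direction is Corollary 1. For the other, if NP = RP then the oracle calls made by $\mathcal K$ can be answered in polynomial time with exponentially small error. ∎

## 7 Final Remarks

For circuit reports and noticeable gaps, the conflict that Azar and Micali found between bounded payments and few queries persists for all efficient algorithms, unless NP = RP. For symmetric rules with a noticeable total-variation gap, it persists even on Bayesian networks, where the payments encode exact counts.

Three questions remain open. First, is there an efficient bounded proper rule, not necessarily symmetric, with a noticeable total-variation gap on Bayesian networks whose topological order is chosen by the expert? Second, we have shown a noticeable gap for $\mathcal K$ only against lies about a single state. Can an NP oracle deliver a noticeable total-variation gap? Third, can the reductions in Theorems 1 and 2 be made deterministic?
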